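# Strong Convergence of the Minimizers of the Variety Loss in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The variety or Minimum over N (MoN) loss scores a generative model by the best of $N$ independent samples. Thiede and Brahma argued that its minimizer is approximately the normalized square root of the true density $f$. Quantization theory suggests $f^{d/(d+r)}$ in dimension $d$ with cost $|x-y|^r$, but obtains this density by letting $N\to\infty$ before optimizing. We prove that the exact minimizers, taken over all probability measures, converge to the normalized $f^{d/(d+r)}$ **in total variation**. Their singular parts therefore vanish and their densities converge in $L^1$. This holds for all $d$ and $r$ when $f$ is smooth and rapidly decreasing, and without any smoothness when $d=r=1$. Some hypothesis is necessary: for $d=1$, $r<1$ and a generic density, every minimizer is singular for every $N$.

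## 1. Introduction

A trajectory predictor has to represent several possible futures. A common way to encourage this is to draw $N$ predictions and penalize only the one nearest to the observation [2, 3]. To read the output of such a model as a probability, one must know which distribution the loss rewards.

Theorem 1 of Thiede and Brahma [1] states that, for a differentiable, compactly supported $f$ and large $N$, the best differentiable density is approximately proportional to $\sqrt f$. The argument is one-dimensional, leaves the sense of approximation open, and treats the unknown minimizer as constant on small bins. The last point is the essential difficulty. The minimizer depends on $N$, need not have a density, and could oscillate far below the sample spacing $N^{-1/d}$ at almost no cost.

We show that such oscillations disappear in the limit. Section 3 states the theorem. Sections 4 and 5 give its consequences for evaluating models and for recovering $f$. The proofs are in the supplementary material.

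## 2. Related work

The MoN loss is the expected distortion of a random quantizer. For a *fixed* sampling density $g$, under integrability conditions, it is asymptotic to a constant times $N^{-r/d}\int fg^{-r/d}$. This expression is minimized by $g\propto f^{d/(d+r)}$. The exponent is due to Zador [4]; see [5, §9], [6] and [7] for the limit theorems. Optimal deterministic codebooks converge weakly to the same density [5], a fact applied to winner-takes-all learning in [8].

Two works on the exact optimization problem are closest to ours. Molchanov and Zuyev [9] derive optimality conditions for Poisson functionals and identify high-intensity solutions, assuming that the optimal measures have convergent densities. Pronzato and Zhigljavsky [10] prove convexity and an optimality criterion for random quantizers. For spherically symmetric targets and a broad range of $N$, they certify numerically that the optimum lies on a sphere, so singular minimizers are a real concern. To our knowledge, convergence of the densities of the exact minimizers has not been proved before.

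Our proof uses the inclusion–exclusion identity of Naiman and Wynn [11, 12] and standard harmonic analysis [15, 16]. Lemma 3 draws on the local energy method for free boundaries [13] and on the Marcinkiewicz integral. The mass bound in Lemma 5 adapts the second-order minimality idea of [14].

## 3. The minimizer of the Minimum over N loss

Fix $d\ge1$, $r>0$ and a probability density $f$ on $\mathbb R^d$ with $\int|x|^{r+\eta}f<\infty$ for some $\eta>0$. Norms are Euclidean.

**Definition 1 (MoN loss).** For a Borel probability measure $\nu$, let
$$L_N(\nu)=\int f(x)\,\mathbb E\min_{i\le N}|x-Y_i|^r\,dx,\qquad Y_i\overset{\rm iid}{\sim}\nu .$$

**Definition 2 (dilated density).** Let $p_*=f^{d/(d+r)}\big/\int f^{d/(d+r)}$.

By Hölder's inequality, $p_*$ is well defined and has a finite moment of some positive order. The loss of [1] is the case $r=1$.

**Theorem 1.** *The loss $L_N$ has a minimizer for every $N$, and any sequence of minimizers $\nu_N$ converges weakly to $p_*\,dx$. Suppose in addition that one of the following holds:*

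- *(A) $f$ is a Schwartz function, with $d$ and $r$ arbitrary;*
- *(B) $d=r=1$, with no further condition on $f$.*

*Write $\nu_N=p_N\,dx+\nu_N^{\rm sing}$. Then*
$$\int|p_N-p_*|\,dx+\nu_N^{\rm sing}(\mathbb R^d)\longrightarrow0.\tag{1}$$

Case (A) includes finite Gaussian mixtures and smooth compactly supported densities. It allows $f$ to vanish. Case (B) contains the setting of the proof in [1] and removes differentiability and compact support.

Weak convergence follows by classical methods, and the main contribution is (1). It cannot be deduced from near-optimality: for compactly supported $f$, finitely supported laws come arbitrarily close to the minimum. We use the exact optimality condition instead. At the scale $N^{-1/d}$ it becomes a perturbed obstacle problem for $(-\Delta)^{(d+1)/2}$, for which we prove a stability result.

The two modes of convergence really differ, even for exact minimizers.

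**Proposition 1.** *Let $d=1$ and $0<r<1$. For a residual set of probability densities in $L^1[0,1]$, every minimizer of every $L_N$ is singular.*

## 4. Consequences for MoN as a metric

Unless $f$ is constant on $\{f>0\}$, the limit $p_*$ differs from $f$, and it is proportional to $\sqrt f$ only when $r=d$. The extension to higher dimensions suggested in [1] is conditional on a nearest-sample cost of order $1/N$, whereas the order is $N^{-r/d}$.

For example, if the truth is $\mathcal N(0,\Sigma)$, the best-scoring laws converge in total variation to $\mathcal N(0,(1+r/d)\Sigma)$.

## 5. Compensating the dilation

Thiede and Brahma propose to recover $f$ by raising the learned density to a power. This operation is not continuous under weak convergence, but (1) justifies it.

**Corollary 1.** *Assume (A) or (B), let $f$ be bounded, and fix $H\ge\sup p_*$. After normalization, $\min(p_N,H)^{1+r/d}$ converges to $f$ in $L^1$.*

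*Proof.* The map $u\mapsto\min(u,H)^{1+r/d}$ is Lipschitz on $[0,\infty)$ and sends $p_*$ to a multiple of $f$. ∎

For the joint density of $T$ planar positions and $r=1$, the correct power is thus $1+1/(2T)$.

## 6. Conclusion

For smooth, rapidly decreasing targets in any dimension, the exact MoN minimizers converge to Zador's density in total variation. No regularity of the model is assumed. Our argument gives no rate, and the least smoothness needed when $d\ge2$ remains open.

## Supplementary Material

**Notation.** Put $m=d+1$, $\ell=N^{-1/d}$ and $\mathcal L=(-\Delta)^{m/2}$. Off the diagonal, the kernel of $\mathcal L$ is a constant, possibly zero, times $|x-y|^{-d-m}$.

Balls $B(x,t)$ are closed, $B_t=B(0,t)$ and $\omega=|B_1|$. Equations on a ball are meant in its interior. Finite sets $Z$ are counted with multiplicity, and $D_Z(x)=\operatorname{dist}(x,Z)$. In the proof of Theorem 1, constants do not depend on $N$, which is taken large.

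Let $M$ be the Hardy–Littlewood maximal operator. For a distribution $q$, define
$$q^*(x)=\sup\{|\langle q,\phi\rangle|:\ \phi\in C_c^\infty(B(x,\rho)),\ [\phi]_{C^{1/2}}\le\rho^{-d-1/2},\ 0<\rho\le1\}.$$
If $q$ is a measure, then $q^*\lesssim Mq$.

### S1. Optimality and weak convergence

**Lemma 1** (cf. [9, 10]). *A minimizer $\nu_N$ exists. If $Z$ consists of $N-1$ independent samples from it, then*
$$U_N(y)=\mathbb E\int f(x)\min(D_Z(x),|x-y|)^r\,dx-L_N(\nu_N)$$
*is continuous, nonnegative and zero on $\operatorname{supp}\nu_N$.*

*Proof.* The loss is weakly lower semicontinuous. Its sublevel sets are tight because $L_N(\nu)\ge\nu(B_A^c)^N(A/2)^r\int_{B_{A/2}}f$. This gives existence.

The derivative of $L_N((1-\varepsilon)\nu_N+\varepsilon\delta_y)$ at $\varepsilon=0$ is $NU_N(y)$, so $U_N\ge0$. Finally, $U_N$ is continuous by dominated convergence, and $\int U_N\,d\nu_N=0$. ∎

Set $a_N(x,t)=N\nu_N(B(x,\ell t))$ and $a(x,t)=\omega t^dp_*(x)$. Call a compact set $K$ *regular* if $f|_K$ is positive and continuous. By Lusin's theorem, regular sets exhaust $\{f>0\}$ up to a null set.

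**Lemma 2.** *For regular $K$ and $A>0$, we have $a_N\to a$ in measure on $\mathcal D=K\times(0,A]$.*

*Proof.* Let $dw=f(x)rt^{r-1}dx\,dt$ and $I=\int e^{-a}dw$. For any $\nu$,
$$N^{r/d}L_N(\nu)=\int(1-\nu(B(x,\ell t)))^N\,dw.$$
Take the density $p=(1-\varepsilon)p_*+\varepsilon p_1$, where $p_1\propto(1+|x|)^{-d-\eta d/r}$. Where $\ell t\le2(1+|x|)$, the integrand is at most $\exp(-c\varepsilon t^d(1+|x|)^{-d-\eta d/r})$, which is $w$-integrable. The remaining region contributes at most
$$CN^{r/d}\int_2^\infty\min(1-c,Cs^{-c})^Ns^{r-1}ds\to0,$$
since $p$ is positive and has a moment of positive order. Lebesgue differentiation and dominated convergence give a limit of at most $(1-\varepsilon)^{-r/d}I$. Hence $\limsup N^{r/d}L_N(\nu_N)\le I$.

Write $e^{-a_N}=e^{-a}(1+a-a_N)+\Gamma_N$, where $\Gamma_N\ge0$ by convexity. By the definition of $p_*$,
$$\Lambda=f(x)\int_0^\infty\omega t^de^{-a(x,t)}rt^{r-1}dt$$
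is constant on $\{f>0\}$. Thus $\int ae^{-a}dw=\Lambda$. Fubini's theorem and uniform continuity on $K$ give
$$\int_{\mathcal D}a_Ne^{-a}dw=\int\nu_N(dy)\int_0^A\!\!\int_{B_t}(1_Kf)(y+\ell u)\,e^{-a(y+\ell u,t)}du\,rt^{r-1}dt\le\Lambda+o(1).$$
Since $|e^{-a_N}-(1-a_N/N)^N|\le1/N$, we obtain
$$\limsup\int_{\mathcal D}\Gamma_N\,dw\le\int_{\mathcal D^c}(1+a)e^{-a}dw.$$
Enlarging $\mathcal D$ increases the left side and makes the right side arbitrarily small. So the left side is zero, and strict convexity proves the lemma. ∎

If $K$ is regular and lies in an open set $O$, then $\int_Ka_N(x,t)\,dx\le\omega t^d\nu_N(O)$ for $t\le1$ and large $N$. Fatou's lemma gives $\liminf\nu_N(O)\ge\int_Op_*$. This proves weak convergence.

### S2. Rescaling around a typical point

The left side of (1) equals $2\int(p_*-p_N)_+$. Suppose that it stays bounded below along a subsequence. By Egorov's theorem, choose a regular $K$ and a compact $K'\subset K$ such that:

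- $\int_{K'}(p_*-p_N)_+\ge c>0$;
- as $s\to0$, the averages of $1_{K^c}$ and $|f-f(x)|$ over $B(x,s)$ tend to zero uniformly for $x\in K'$.

Consider the average of $1_{K'}(p_*-p_N)_+$ over $B(x,\ell)$. It is bounded, has integral at least $c$, and vanishes outside the $\ell$-neighbourhood of $K'$. It therefore exceeds some $c'>0$ on a subset of $K'$ of measure at least $c'$.

By Lemma 2, $e_N=1_K\int_0^\infty\min(1,|a_N-a|)e^{-t}dt$ tends to zero in $L^1$. The weak maximal inequality lets us pick $x_N$ in the above subset with
$$M\nu_N(x_N)+Mf(x_N)\le C,\qquad Me_N(x_N)\to0.$$
Pass to a subsequence with $x_N\to x_0$, and put $f_0=f(x_0)$ and $p_0=p_*(x_0)$. Both are positive.

Suppressing the index $N$, define
$$\lambda(E)=(N-1)\nu_N(x_N+\ell E),\quad F(x)=f(x_N+\ell x),\quad U(y)=\ell^{-d-r}U_N(x_N+\ell y).$$
From now on, $Z$ and $Z'\subset Z$ consist of $N-1$ and $N-2$ rescaled samples. Then
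$$U=\mathbb Eu_Z-\text{const},\qquad u_Z(y)=\int F(x)\min(D_Z(x),|x-y|)^r\,dx.$$
Our choices give $\lambda(B(x,t))\to p_0\omega t^d$ locally in measure, which identifies every vague limit of $\lambda$. Thus
$$\lambda\to p_0\,dy\ \text{vaguely},\qquad F\to f_0\ \text{in }L^1_{\rm loc},\qquad\lambda(B_A)+\int_{B_A}F\lesssim A^d.\tag2$$
On the other hand, the density $\lambda'$ of the absolutely continuous part of $\lambda$ satisfies
$$\int_{B_1}(p_0-\lambda')_+\ge c.\tag3$$
We will contradict (3).

**Large empty balls.** Let $\mathcal E_A$ be the event that some ball of radius at least $A$ meets $B_{20}$ and has no point of $Z'$ in its interior. We claim that
$$\mathbb P(\mathcal E_A)\lesssim\exp(-c\min(A^d,N)).\tag4$$
By monotonicity in $t$, there are $c_1,c_2>0$ such that $x\in K$ and $e_N(x)<c_1$ imply $a_N(x,1)\ge c_2$. For some fixed $s_0>0$, the remaining points fill at most a fraction $100^{-d}$ of $B(x_N,s)$ whenever $s\le s_0$.

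Consequently, for $20\le A\le s_0/\ell$, each ball of radius $A/10$ in $B_A$ has $\lambda$-mass $\gtrsim A^d$. To see this, integrate $\lambda(B(x,1))$ over the concentric ball of half the radius. Now put $A'=\min(A,s_0/(3\ell))$. On $\mathcal E_A$, one of $O(1)$ fixed balls of radius $3A'/10$ in $B_{3A'}$ is empty. This proves (4).

By (2), (4) and the moment assumption,
$$\int_{|x|>A}F(x)|x|^r\,\mathbb P(\mathcal E_{|x|/2})\,dx\lesssim e^{-cA}+e^{-cN}\qquad(A\ge1).\tag5$$
Writing $b=B(x,t)$, we have
$$u_Z(y)-u_Z(y')=\iint(1_b(y')-1_b(y))\,1_{\{b\cap Z=\emptyset\}}F(x)rt^{r-1}dx\,dt.\tag6$$
By (2) and (5), the expectation converges, uniformly for $y,y'\in B_{10}$, to the same integral with $f_0e^{-p_0|b|}$ in place of $1_{\{b\cap Z=\emptyset\}}F$. That integral vanishes by translation invariance. Since $\operatorname{supp}\lambda$ meets $B_1$, Lemma 1 gives
$$U\to0\quad\text{uniformly on }B_{10}.\tag7$$

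### S3. Stability of an obstacle problem

**Lemma 3.** *Consider a sequence of measures $\lambda\ge0$ and continuous functions $V\ge0$ supported in $B_4$, with $V=0$ on $\operatorname{supp}\lambda$ and $\sup V\to0$. Suppose that*
$$\mathcal LV=\lambda-p_0+q\ \text{ in }B_2,\qquad q^*\to0\ \text{ in measure on }B_1.\tag8$$
*Then $\lambda'\to p_0$ in measure on $B_1$.*

*Proof.* Normalize $p_0=1$ and put $I(x,\rho)=\int V(y)(\rho+|x-y|)^{-d-m}dy$.

*Step 1: passing to a smaller scale.* We claim that for all sufficiently small $\delta,\gamma>0$, and for $x\in B_1$ and $\rho\le1$,
$$q^*(x)\le\gamma,\quad I(x,\rho)\le\delta,\quad\sup_{B(x,\rho)}V\le\gamma\rho^m\quad\Longrightarrow\quad\sup_{B(x,\rho/4)}V\le\gamma(\rho/4)^m.\tag9$$
Replacing $V$ by $\rho^{-m}V(x+\rho\,\cdot)$, assume $x=0$ and $\rho=1$. Let $s=m/2\ge1$, so that $H^s\subset C^{1/2}$. Then $|\langle q,\phi\rangle|\lesssim\gamma\|\phi\|_{H^s}$ for test functions in $B_1$.

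Testing (8) with a fixed bump gives $\lambda(B_{0.9})\lesssim1$. So $\mathcal LV$ is bounded in $H^{-s}$ on $B_{0.9}$. Interior elliptic regularity, with the exterior part of $V$ controlled by $I$, bounds $V$ in $H^s$ on $B_{0.8}$.

Choose $n$ so that $\theta=1-(1-1/s)^n>(2d+1)/(2d+2)$. Take cutoffs $\chi_0,\dots,\chi_n$ in $B_{0.8}$ with $\chi_j=1$ near $\operatorname{supp}\chi_{j+1}$ and $\chi_n=1$ on $B_{1/4}$. Put $X_j=\|\chi_jV\|_{H^s}$, so $X_0\lesssim1$.

Write $W=\chi_jV$ and $\chi=\chi_{j+1}$. For small $\delta$, we have $|\mathcal L(V-W)|\le C\delta\le1/2$ on $\operatorname{supp}\chi$. Test (8) with $\chi^2V\in H^s$, which is allowed by density. The $\lambda$ term vanishes, leaving
$$\langle\mathcal LW,\chi^2W\rangle+\tfrac12\int\chi^2V\le C\gamma X_{j+1}.$$
The commutator $[\chi,\mathcal L]$ maps $H^{s-1}$ to $H^{-s}$, and $\|W\|_2\lesssim\gamma$. Young's inequality and interpolation give
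$$X_{j+1}^2+\int\chi_{j+1}^2V\lesssim\gamma^2+\|W\|_{H^{s-1}}^2\lesssim\gamma^2+\gamma^{2/s}X_j^{2-2/s}.$$
After $n$ steps, $\phi=\chi_n^2V$ satisfies $[\phi]_{C^{1/2}}\lesssim\gamma^\theta$ and $\int\phi\lesssim\gamma^{2\theta}$. If $h=\sup\phi$, then $\phi\ge h/2$ on a ball of radius $c(h/\gamma^\theta)^2$. Hence $h\lesssim\gamma^{\theta(2d+2)/(2d+1)}$. The exponent exceeds one, which proves (9) for small $\gamma$.

*Step 2: most points pass through all scales.* Fix a small $\delta$, put $\gamma=\delta^2$, and go far enough along the sequence that $\sup V\le\gamma$. Then $I(x,1)<\delta$. On $\Omega=\{x\in B_1:q^*(x)\le\gamma\}$ define
$$\rho(x)=\inf\{\rho>0:I(x,\rho)\le\delta\}.$$
Iterating (9) gives
$$V(y)\le C\gamma(\rho(x)+|x-y|)^m\qquad(x\in\Omega,\ y\in\mathbb R^d).$$
Put $h(y)=(V(y)/(C\gamma))^{1/m}$. Since $I(x,\rho(x))=\delta$ whenever $\rho(x)>0$,
$$\delta\,|\{x\in\Omega:\rho(x)>0\}|\le\int_{\{V>0\}}\!V(y)\int\frac{dx}{\max(h(y),|x-y|)^{d+m}}\,dy\lesssim\int_{\{V>0\}}\frac V{h^m}\lesssim\gamma.$$
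So $\rho(x)=0$ on $\Omega$ outside a set of measure $O(\delta)$.

At such a point, test (8) with a mollifier $\phi_\rho(x-\cdot)$. Since $|\mathcal L\phi_\rho(y)|\lesssim(\rho+|y|)^{-d-m}$, we get $|\lambda*\phi_\rho(x)-1|\lesssim\delta$. Letting $\rho\to0$ gives $|\lambda'(x)-1|\lesssim\delta$ at almost every such point. Finally, $|B_1\setminus\Omega|\to0$ and $\delta$ is arbitrary. ∎

Fix a smooth cutoff $\zeta\ge0$ supported in $B_4$ and equal to one on $B_3$.

**Lemma 4.** *Under (A) or (B), there is $c_0>0$ such that $V=c_0\zeta U$ satisfies (8).*

By Lemma 1 and (7), Lemmas 3 and 4 contradict (3) and so prove Theorem 1. It remains to prove Lemma 4.

### S4. Proof of Lemma 4 in case (B)

For $y\notin Z$, let $y_\pm$ be the midpoints between $y$ and its two neighbours in $Z$. If a neighbour is missing, set $y_\pm=\pm\infty$ and $F(y_\pm)=0$. Then
$$u_Z'(y)=\int_{y_-}^yF-\int_y^{y_+}F.$$
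At a point of $Z$, this derivative jumps down by the $F$-mass of its Voronoi cell. By exchangeability,
$$-U''=g\,\lambda-\mathbb E\big[2F(y)-\tfrac12F(y_-)-\tfrac12F(y_+)\big]\,dy.$$
Here $g(z)$ is the expected ratio of the $F$-mass of the cell of $z$ in $Z'\cup\{z\}$ to the multiplicity of $z$.

By (2), $Z'$ converges locally to a Poisson process of intensity $p_0$. With (5), this gives $g\to f_0/p_0$ uniformly on $B_3$.

Where finite, each map $y\mapsto y_\pm$ is injective with slope $1/2$. Hence
$$\int_{B_3}|F(y_\pm)-f_0|\,1_{\{|y_\pm|\le A\}}dy\le2\int_{B_A}|F-f_0|\to0.$$
By the same substitution, (4) and (5), the expected contribution of $|y_\pm|>A$ is $O(e^{-cA}+e^{-cN})$.

So on $B_3$, the measure $-U''$ equals $(f_0/p_0)(\lambda-p_0)$ up to an error whose total variation tends to zero. The weak maximal inequality gives (8) with $c_0=p_0/f_0$. ∎

### S5. Proof of Lemma 4 in case (A)

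We show that $U$ is a superposition of cones, one for each sample point, plus a remainder with more than $m$ derivatives in $L^1$.

For a fixed integer $k$, let $\Theta(A)$ be the supremum of the absolute values of $F$ and its derivatives up to order $k$ on $\{|x|\ge A/4-10\}$. For all $\theta,j>0$,
$$\mathbb P(\mathcal E_{A/2})^\theta\,\Theta(A)\lesssim A^{-j}\qquad(A\ge1).\tag{10}$$
For $A\le1/\ell$ this follows from (4). For larger $A$, use also $\Theta(A)\lesssim(\ell A)^{-j}$ and $e^{-c\theta N}\ell^{-j}\lesssim1$.

#### The cone at a sample point

Let $S(x,t)=\mathbb P(D_{Z'}(x)>t)$ and define
$$G_z(y)=\mathbb E[u_{Z'\cup\{z\}}(z)-u_{Z'\cup\{z\}}(y)]=\iint_{|x-y|<t<|x-z|}F(x)S(x,t)\,rt^{r-1}dt\,dx,$$
$$c_z(v)=\int F(x)S(x,|x-z|)\,r|x-z|^{r-2}\big((x-z)\cdot v\big)_+dx.$$
The function $c_z$ is positively homogeneous of degree one. By (2), (10) and dominated convergence, $c_z(v)\to c_\infty(v)$ uniformly for $z\in B_{10}$ and $|v|\le1$. The limit $c_\infty$ is a positive multiple of $|v|$.

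**Lemma 5.** *There is $\alpha\in(0,1)$ such that, for $z,z'\in B_{10}$ and $\rho,|v|\le1$,*
$$\lambda(B(z,\rho))\lesssim\rho^\alpha,\qquad|G_z(z+v)-c_z(v)|\lesssim|v|^{1+\alpha},\qquad|c_z(v)-c_{z'}(v)|\lesssim|z-z'|^\alpha|v|.$$

*Proof.* For the first bound, it suffices to treat $z\in\operatorname{supp}\lambda\cap B_{11}$ and small $\rho$. Take $|v|=C_1\rho$ with $C_1$ a large constant. Put $\varphi_y=|x-y|^r$ and $D=D_Z(x)^r$. Then
$$\min(D,\varphi_{z+v})+\min(D,\varphi_{z-v})-2\min(D,\varphi_z)\le1_{\{D>\varphi_z\}}(\varphi_{z+v}+\varphi_{z-v}-2\varphi_z).\tag{11}$$
By Taylor's formula on $|x-z|>2|v|$ and (10), the absolute value of the right side has expected $F$-integral $O(|v|^{1+\alpha_0})$, where $\alpha_0=\min(r,1)/2$.

Consider the event that $Z$ has one point in $B(z,\rho)$ and no other point in $B(z,3)$. By (2), its probability is $\gtrsim\lambda(B(z,\rho))$. On this event, let $1/2<|x-z|<1$ with $x-z$ at angle at most $\pi/4$ from $v$. For such $x$, the left side of (11) is at most
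$$\varphi_{z+v}-\varphi_z+|D-\varphi_z|\le-c|v|+C\rho\le-c|v|/2.$$
Since $F\ge c$ there, Lemma 1 gives
$$0\le U(z+v)+U(z-v)-2U(z)\le C|v|^{1+\alpha_0}-c|v|\,\lambda(B(z,\rho)).$$
This proves the first bound with exponent $\alpha_0$.

For the other two bounds, let $\rho$ be $|v|$ or $|z-z'|$ respectively. We may assume it is small. Divide the differences by $|v|$ and put $A=\rho^{-\varepsilon}$.

The region $|x-z|<1/A$ contributes $O(A^{-(d+r-1)})$. The region $|x-z|>A$ contributes $O(A^{-1})$ by (10). In between, Taylor's formula handles all factors other than $S$ with error $O(A^C\rho)$. The variation of $S$ costs at most $CA^C$ times
$$\int_{B(z,A)}\lambda\{y:\ \big||x-y|-|x-z|\big|\le\rho\}\,dx\lesssim A^{2d}\big(\sqrt\rho+\lambda(B(z,\sqrt\rho))\big).$$
Indeed, only $y\in B(z,3A)$ contribute, and for each such $y$ the admissible $x$ lie in a slab of width $O(A\rho/|y-z|)$. Taking first $\varepsilon$ and then $\alpha$ small completes the proof. ∎

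#### Smoothness away from the sample points

Let $\Delta_h^k$ denote the difference of order $k$ with step $h$. Let $Y(R,\delta)$ be the set of $y$ whose nearest point of $Z$ is at distance at least $R$ and whose second nearest is at distance at least $\delta$.

**Lemma 6.** *Let $0<\varepsilon<1$ and let $k$ be large in terms of $d$ and $\varepsilon$. Let $W$ be supported in $\{|x|\le1,\ 1/2\le t\le2\}$ with $\|W\|_{C^k}\le1$. For any finite $Z$ with $n$ points in $B_3$, put*
$$J(y)=\iint W(x,t)\,1_{B(x,t)}(y)\,1_{\{B(x,t)\cap Z\ne\emptyset\}}\,dx\,dt.$$
*Then, uniformly in $Z$, for $|h|\le1$, $R>0$ and $0<\delta\le1$,*
$$\|\Delta_h^kJ\|_{L^1}\lesssim n^m|h|^{m-\varepsilon},\qquad\|\Delta_h^kJ\|_{L^1(Y(R,\delta))}\lesssim n^m\frac{|h|^{m+1-\varepsilon}}{R\delta^2}.$$

*Proof.* Discard the points outside $B_3$. Since $J$ is supported in $B_3$, we may restrict $y$ to a fixed ball and assume $R\lesssim1$. We may also assume that $T=1/|h|$ is large. Put
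$$\varepsilon'=\varepsilon/(2m+4),\qquad E=T^{\varepsilon'},\qquad T_1=T/E.$$
By continuity of $J$ in $Z$, we may assume general position, at the cost of halving $R$ and $\delta$.

For points in general position, the Naiman–Wynn identity [11, 12] states that
$$1_{\bigcup_{z\in Z}B(z,t)}=\sum_\sigma(-1)^{|\sigma|-1}\prod_{z\in\sigma}1_{B(z,t)}.$$
The sum runs over the simplices of the Delaunay complex of $Z$. These do not depend on $t$ and have at most $m$ vertices, so there are $O(n^m)$ of them. It suffices to treat the term $J_\sigma$ of one simplex $\sigma=\{z_i\}$.

*Fourier representation.* Lift $y$ to $\tilde y=(1,y,|y|^2)$. For $a>0$, we have $y\in B(x,t)$ exactly when $\pi\cdot\tilde y\ge0$, where $\pi=a(t^2-|x|^2,2x,-1)$. Average over $a\in(1,2)$ with a smooth bump and change variables to get
$$J_\sigma(y)=\int_{\mathbb R^{d+2}}\widetilde W(\pi)H(\pi\cdot\tilde y)\prod_iH(\pi\cdot\tilde z_i)\,d\pi.$$
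Here $\widetilde W$ is bounded in $C^k$ with support in a fixed compact set, and $H=1_{[0,C]}$.

Cut off the Fourier transform of each $H$ smoothly at frequency $T^{m+1}$. The resulting function is bounded and differs from $H$ by $O(T^{-m-1})$ in $L^1$. So $J_\sigma$ changes by $O(T^{-m-1})$ uniformly. Errors of this size are admissible in both bounds.

In the factor containing $y$, split off smoothly the frequencies $\lesssim T_1$. Their contribution to $\Delta_h^kJ_\sigma$ is $O(E^{-k})$, which is admissible for large $k$.

In what remains, use Fourier inversion, the bound $|\widehat H(\tau)|\lesssim(1+|\tau|)^{-1}$, and the decay of order $k$ of the Fourier transform of $\widetilde W$. Up to an admissible error, the remaining part is bounded by a constant times
$$\Psi(y)=\int_{|\tau|\ge T_1}\frac{d\tau}{|\tau|}\int1_{\{|\tau\tilde y+\xi|\le E\}}\prod_i\mu(d\tau_i),\qquad\xi=\sum_i\tau_i\tilde z_i.$$
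The measure $\mu(d\tau)=1_{\{|\tau|\le T^{m+1}\}}d\tau/(1+|\tau|)$ has mass $O(\log T)$.

*First bound.* For fixed $\xi$, the constraint confines $\tau$ to an interval of length $2E$, and then $y$ to a ball of radius $E/T_1$. Integrating in $y$ and $\tau$ gives $O((E/T_1)^m)$. Thus $\int\Psi\lesssim T^{-m}E^{2m}\log^mT$, which proves the first bound.

*Second bound.* If $TR\delta^2\le E^3$, the estimate just obtained suffices. Otherwise $T_1R\gg E$, $T_1\delta^2\gg E$ and $k|h|\ll\min(R,\delta)$. It then suffices to integrate $\Psi$ over $Y(R/2,\delta/2)$.

Suppose the constraint holds for such a $y$, and let $z_1$ be the vertex nearest to $y$. The first $d+1$ coordinates give
$$\Big|\tau(y-z_1)+\sum_i\tau_i(z_i-z_1)\Big|\lesssim E.$$
So some $j\ne1$ has $|\tau_j|\gtrsim T_1R$. For this $j$ we have $|y-z_j|\ge\delta/2$. Apply to the constraint the linear functional that sends $\tilde z$ to $|z-z_j|^2$. It shows that
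$$P_j=\sum_{i\ne j}\tau_i|z_i-z_j|^2\quad\text{satisfies}\quad|P_j|\gtrsim|\tau|\delta^2.$$
The quadratic form $Q(\xi_0,\xi',\xi_{d+1})=\xi_0\xi_{d+1}-|\xi'|^2$ vanishes at $\tau\tilde y$, so $|Q(\xi)|\lesssim E|\tau|$. On the other hand,
$$Q(\xi)=\sum_{i<i'}\tau_i\tau_{i'}|z_i-z_{i'}|^2=\tau_jP_j+P_j',$$
where neither $P_j$ nor $P_j'$ depends on $\tau_j$. Consequently, for some $j$,
$$|\tau_j|\gtrsim T_1R,\qquad|\tau_j+P_j'/P_j|\lesssim E/\delta^2.$$
These conditions involve neither $y$ nor $\tau$. With the other $\tau_i$ fixed, they define a set of $\mu$-measure $O(E/(T_1R\delta^2))$. Summing over $j$, we gain a factor $E^2/(TR\delta^2)$ in the estimate of $\int\Psi$. ∎

#### Separating the cones

Write $\mathcal B^\sigma$ for the Besov space $B^\sigma_{1,\infty}$, with norm $\|v\|_1+\sup_h|h|^{-\sigma}\|\Delta_h^kv\|_1$ for any $k>\sigma>0$. We use these standard facts [16].

- The same bounds on a ball or annulus, for small $h$, control the $\mathcal B^\sigma$ norm of $v$ times an interior cutoff.
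- $\mathcal L:\mathcal B^{m+\sigma}\to\mathcal B^\sigma$ is bounded.
- $\mathcal B^\sigma$ embeds in some $L^p$ with $p>1$, and compactly in $L^1_{\rm loc}$.
- For $0<\theta<1$, we have $\|v\|_{\mathcal B^{\theta\sigma}}\lesssim\|v\|_1^{1-\theta}\|v\|_{\mathcal B^\sigma}^\theta$ and $\|\Delta_h^1v\|_{\mathcal B^\sigma}\lesssim|h|^\theta\|v\|_{\mathcal B^{\sigma+\theta}}$.

Fix a smooth cutoff $\chi$ supported in $B_2$ and equal to one on $B_1$. For $c$ positively homogeneous of degree one, put $c^\circ=(\chi-\chi(2\,\cdot))c$ and $\|c\|_\beta=\|c^\circ\|_{\mathcal B^{m+\beta}}$. Then
$$\chi c=\sum_{i\ge0}2^{-i}c^\circ(2^i\,\cdot).\tag{12}$$
Define $\Pi(y)=\int_{B_7}(\chi c_z)(y-z)\,\lambda(dz)$.

**Lemma 7.** *There are $\beta,\beta'\in(0,1)$ such that $\sup_{z\in B_7}\|c_z\|_\beta\lesssim1$ and $\|\zeta(U+\Pi)\|_{\mathcal B^{m+\beta'}}\lesssim1$.*

*Proof.* Choose $\kappa\in(0,1/2)$ with $(1-\kappa)(m+\alpha)\ge m+\alpha/2$. Let $\beta=\frac12\min(r,\alpha\kappa/8)$, and take $k$ from Lemma 6 with $\varepsilon=\beta$. For small $h$, put $R=|h|^{1-\kappa}$ and $\delta=|h|^{\kappa/4}$. Note that $R^{m+\alpha}\le|h|^{m+\beta}$.

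Let $X$ be either $Z$ or $Z'\cup\{z\}$ with $z\in B_7$. Put $n_s=\#(X\cap B_{20s})$, and define $Y=Y(R,\delta)$ using $X$.

*Step 1: summing over radii.* We claim that
$$\|\Delta_h^ku_X\|_{L^1(B_9)}\le\Xi|h|^{m-\beta},\qquad\|\Delta_h^ku_X\|_{L^1(B_9\cap Y)}\le\Xi|h|^{m+\beta},\tag{13}$$
where every moment of the random variable $\Xi$ is bounded.

Split (6) by a smooth partition of unity into pieces supported in $\{|x-x'|\le s/8,\ s/2\le t\le2s\}$. Here $s$ is dyadic and $x'$ runs over a lattice of spacing comparable to $s$. Only balls whose boundary meets $B_{10}$ affect (13). In each piece write $1_{\{b\cap X=\emptyset\}}=1-1_{\{b\cap X\ne\emptyset\}}$.

For $s\le1$, the terms "$1$" add up to the convolution of $F$ with a bounded, compactly supported kernel. They contribute $O(|h|^k)$. The other terms with $s<|h|$ have total $L^1(B_{10})$ norm $O(n_1|h|^{2d+r})$, and $2d\ge m$.

For each $s\in[|h|,1]$, only $O(n_1)$ of the other terms contribute. Rescale each and apply Lemma 6 with parameters $h/s$, $R/s$ and $\delta$. This gives the bound
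$$Cn_1^ms^{2d+r}(|h|/s)^{m-\beta}\le Cn_1^ms^r|h|^{m-\beta},$$
with the additional factor $|h|/(R\delta^2)=|h|^{\kappa/2}$ on $Y$. These bounds are summable over $s$.

For each $s>1$, only $O(1)$ pieces matter. They lie in $|x|\ge s/4-10$ and contribute only on $\mathcal E_{s/2}$. Their terms "$1$" are smooth convolutions. Lemma 6, with parameters $h/s$, $R/s$ and $\delta/s$, handles the rest at a cost polynomial in $s$.

Thus (13) holds with
$$\Xi=C(1+n_1)^{m+1}+C\sum_{s>1}s^C\Theta(s)1_{\mathcal E_{s/2}}(1+n_s)^m.$$
Up to one added point, $n_s$ is binomial with mean $O(s^d)$. So (10) and Hölder's inequality bound all moments of $\Xi$.

*Step 2: removing clusters.* Let $\mathcal C$ be the event that two points of $X\cap B_{10}$ lie within distance $2\delta$. By Lemma 5, $\mathbb P(\mathcal C)\lesssim\delta^\alpha$.

Let $n(y)$ count the points of $X$ at distance less than $R$ from $y\in B_9$. Outside $\mathcal C$, either $n(y)=1$, or $n(y)=0$ and $y\in Y$. Using (13), with Cauchy–Schwarz on $\mathcal C$, we obtain
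$$\mathbb E\int_{B_9}\big(|1-n(y)|+1_{\mathcal C}\big)|\Delta_h^ku_X(y)|\,dy\lesssim|h|^{m+\beta}+\delta^{\alpha/2}|h|^{m-\beta}\lesssim|h|^{m+\beta}.\tag{14}$$

*Step 3: regularity of the cones.* Take $X=Z'\cup\{z\}$. The weight in (14) is at least one when $R\le|y-z|\le16R$. By Lemma 5,
$$\int_{R\le|v|\le16R}|\Delta_h^kc_z|\lesssim|h|^{m+\beta}+R^{m+\alpha}\lesssim|h|^{m+\beta}.$$
Put $h'=h/(4R)$, which ranges over all small vectors. Homogeneity gives
$$\int_{1/4\le|v|\le4}|\Delta_{h'}^kc_z|\lesssim|h'|^m|h|^\beta\lesssim|h'|^{m+\beta}.$$
Hence $\|c_z\|_\beta\lesssim1$. Summing (12) over $2^i\lesssim1/R$ now gives
$$\int_{|v|\ge R}|\Delta_h^k(\chi c_z)|\lesssim|h|^m(|h|/R)^\beta=|h|^{m+\kappa\beta}.\tag{15}$$

*Step 4: the remainder.* Take $X=Z$ and $y\in B_5$. By exchangeability,
$$\Delta_h^kU(y)=\mathbb E\big[(1-n(y))\Delta_h^ku_Z(y)\big]-\int_{|y-z|<R}\Delta_h^kG_z(y)\,\lambda(dz).$$
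The first term is controlled by (14). In the second, replacing $G_z$ by $(\chi c_z)(\cdot-z)$ costs $O(R^{m+\alpha})$ in $L^1(B_5)$, by Lemma 5. Extending the integral to all $z\in B_7$ costs $O(|h|^{m+\kappa\beta})$, by (15). Therefore
$$\|\Delta_h^k(U+\Pi)\|_{L^1(B_5)}\lesssim|h|^{m+\kappa\beta}.$$
Since $U+\Pi$ is bounded on $B_5$, the lemma holds with $\beta'=\kappa\beta$. ∎

#### Replacing the cones by round cones

**Lemma 8.** *Let $q_1=\mathcal L\int_{B_7}(\chi(c_z-c_\infty))(\cdot-z)\,\lambda(dz)$. Then $q_1\to0$ as a distribution, and $q_1^*\to0$ in measure on $B_1$.*

*Proof.* The first assertion follows from the uniform convergence $c_z\to c_\infty$. For the second, allow all radii in the definition of $q^*$, which only increases it.

*A fixed cone.* Put $\sigma=\beta/2$ and $\mathcal T_c\mu=\mathcal L((\chi c)*\mu)$. We show that, for finite measures $\mu\ge0$,
$$|\{(\mathcal T_c\mu)^*>t\}|\lesssim\|c\|_\sigma\,\mu(\mathbb R^d)/t.\tag{16}$$
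Normalize $\|c\|_\sigma=1$. By (12), $\mathcal T_c\mu=\sum_{i\ge0}g_i*\mu$, where $g=\mathcal Lc^\circ$ and $g_i=2^{id}g(2^i\,\cdot)$. Since $|\widehat g(\xi)|\lesssim\min(|\xi|^m,|\xi|^{-\sigma})$, the operator $\mathcal T_c$ is bounded on $L^2$. Hence so is $\mu\mapsto(\mathcal T_c\mu)^*$.

Suppose $v$ is supported in $B_3$ with $\|v\|_{\mathcal B^{m+\sigma/2}}\le1$. Then $\mathcal Lv$ is bounded in some $L^p$ with $p>1$, has mean zero, and is $O(|x|^{-d-m})$ outside $B_4$. It follows that
$$(\mathcal Lv)^*(x)\lesssim|x|^{-d-1/2}\qquad(|x|\ge8).$$
For test radii below $|x|/2$ this comes from the pointwise decay. For larger radii, subtract $\phi(0)$ from the test function. Together with the $L^p$ maximal inequality, this gives $\|(\mathcal Lv)^*\|_1\lesssim1$.

Apply these bounds to $c^\circ$ and to its first differences. After scaling, we obtain
$$\sum_i\int_{|x|>2|h|}\big(g_i(\cdot-h)-g_i\big)^*dx\lesssim\sum_i\min\big((2^i|h|)^{\sigma/2},(2^i|h|)^{-1/2}\big)\lesssim1.$$
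This is Hörmander's condition for the sublinear operator $\mu\mapsto(\mathcal T_c\mu)^*$. The Calderón–Zygmund decomposition of $\mu$ at height $t$ now gives (16): use the $L^2$ bound on the good part, and the last display on each mean-zero bad part [15, Ch. I].

*Varying cones.* Interpolate Lemma 7 with Lemma 5 and with the convergence $c_z\to c_\infty$. For some $\gamma>0$ and $\varepsilon_N\to0$, this gives
$$\|c_z-c_\infty\|_\sigma\le\varepsilon_N,\qquad\|c_z-c_{z'}\|_\sigma\le\varepsilon_N|z-z'|^\gamma\qquad(z,z'\in B_7).$$
For each dyadic cube $Q$ of side $2^{-j}\le1$ meeting $B_7$, pick $z_Q\in Q\cap B_7$. Let $c_Q$ be $c_{z_Q}$ minus the cone chosen for the parent of $Q$, or minus $c_\infty$ if $j=0$. Telescoping gives, in distributions,
$$q_1=\sum_Q\mathcal T_{c_Q}(\lambda|_{Q\cap B_7}).$$
Choose $\theta<1$ with $\gamma\theta>d(1-\theta)$. By (16), Kolmogorov's inequality and Hölder's inequality,
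$$\int_{B_1}(q_1^*)^\theta\lesssim\sum_Q\big(\|c_Q\|_\sigma\lambda(Q\cap B_7)\big)^\theta\lesssim\varepsilon_N^\theta\sum_{j\ge0}2^{-j\gamma\theta+jd(1-\theta)}\to0.\qquad∎$$

#### End of the proof of Lemma 4

Away from the origin, the Fourier transform of $|v|$ is a negative multiple of $|\xi|^{-m}$, and $-\mathcal L|v|$ is a positive multiple of $\delta_0$. Choose $c_0>0$ so that $-c_0\mathcal L(\chi c_\infty)$ is $\delta_0$ plus a smooth function. Write
$$\zeta U=-\Pi+\zeta(U+\Pi)+(1-\zeta)\Pi.$$
By Lemma 7, $\mathcal L(\zeta(U+\Pi))$ is precompact in $L^1(B_2)$. The function $(1-\zeta)\Pi$ is bounded, supported in $B_9$ and zero on $B_3$. Its image under $\mathcal L$ is therefore bounded in $C^1(B_2)$. Hence, on $B_2$,
$$\mathcal LV=\lambda-c_0q_1+q_2,$$
where the sequence $q_2$ is precompact in $L^1(B_2)$.

By (2), (7) and Lemma 8, $q_2\to-p_0$ as a distribution, and therefore in $L^1(B_2)$. Put $q=-c_0q_1+q_2+p_0$. Lemma 8 and the weak maximal inequality show that $q^*\to0$ in measure on $B_1$. This proves Lemma 4 and completes the proof of Theorem 1. ∎

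### S6. Proof of Proposition 1

We return to the original coordinates. Projection onto $[0,1]$ shows that all minimizers are supported there.

Let $\mathcal O_{N,j}$ be the set of densities for which every minimizer of $L_N$ gives mass greater than $1-1/j$ to some open set of length less than $1/j$. The loss is jointly continuous in $f\in L^1$ and $\nu$, so limits of minimizers are minimizers. Weak compactness then shows that $\mathcal O_{N,j}$ is open. By Baire's theorem, it suffices to show that it is dense.

Fix a density $f_1\in C_c^\infty(0,1)$ and $\varepsilon\in(0,1)$. For a large integer $n$, put $\rho=1/n$ and $v=\rho^2$. Let $f_2$ be the uniform density on the $v$-neighbourhood of the grid $\{(i-\frac12)\rho:1\le i\le n\}$. Set $f=(1-\varepsilon)f_1+\varepsilon f_2$.

Let $y$ lie in the support of a minimizer, at distance more than $2v$ from the grid. Put $\psi(u)=|u+v|^r+|u-v|^r-2|u|^r$. Lemma 1 and (11) give
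$$0\le\mathbb E\int_{\{x:\ |x-y|<D_Z(x)\}}f(x)\psi(x-y)\,dx.$$
The domain of integration contains $\{|x-y|<D_Z(y)/2\}$. Put $X(y)=\mathbb ED_Z(y)^{r-1}$.

We have $\int f_1(x)\psi(x-y)\,dx=O(v^2)$ and $\int_{|u|\ge s}|\psi|\lesssim v^2s^{r-1}$ for all $s>0$. So $f_1$ contributes at most $Cv^2(1+X(y))$.

By concavity, $\psi(x-y)\le0$ on the support of $f_2$. On the bump nearest to $y$, which has $f_2$-mass $\rho$, we have $\psi(x-y)\le-cv^2\rho^{r-2}$. So $f_2$ contributes at most
$$-c\varepsilon v^2\rho^{r-1}\,\mathbb P(D_Z(y)>2\rho).$$
Markov's inequality gives $\mathbb P(D_Z(y)\le2\rho)\le(2\rho)^{1-r}X(y)$. Combining these bounds yields $X(y)\gtrsim\varepsilon\rho^{r-1}$ for small $\rho$.

Since $\int_0^1X\lesssim N$, the support of every minimizer has length $O(\rho+N\rho^{1-r}/\varepsilon)$. Thus $f\in\mathcal O_{N,j}$ for small $\rho$. As $\|f-f_1\|_1\le2\varepsilon$, the set $\mathcal O_{N,j}$ is dense. ∎
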